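# A short convergence proof for a preconditioned Polak–Ribière method with a uniform spectral margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Caliciotti, Fasano and Roma for the preconditioned Polak–Ribière method, for functions with a compact level set and a Lipschitz gradient. One inequality, valid at every trial step, shows that the linesearch terminates, bounds its steps from below and bounds the search directions from above. The squared gradient norms are then summable. We assume that the spectra of the preconditioners keep a uniform distance from the two constants in the descent test. The original proof uses this margin without stating it, and we show that the statement is false if it is simply dropped. We also show that the margins may tend to zero, provided that their sum diverges and each linesearch terminates.

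**Keywords:** Nonlinear Conjugate Gradient method, Preconditioning, Linesearch, Global convergence.

## 1 Introduction

Consider the unconstrained minimization of a smooth function $f:\mathbb{R}^n\to\mathbb{R}$ with gradient $g$. A Preconditioned Nonlinear Conjugate Gradient (PNCG) method generates

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-M_{k+1}g_{k+1}+\beta_{k+1}p_k,$$

where $M_{k+1}$ is positive definite. For the Polak–Ribière coefficient and $M_k=I$, Grippo and Lucidi [4] designed a backtracking linesearch under which every limit point is stationary (see also [5]). Caliciotti, Fasano and Roma extended this result to variable preconditioners in [1, Theorem 3.4], which is our subject.

The proof in [1] has three stages. A limiting argument shows that the linesearch is finite. Five properties of the iterates follow, the last being a steplength bound that requires four cases. Convergence is then obtained by contradiction along a subsequence.

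More direct arguments are known without preconditioning. The closest, to our knowledge, are Dai's [2, 3], which rest on a bound $\|p_k\|\le C\|g_k\|$ for suitably short Polak–Ribière steps. We cite these from memory and claim no novelty for that bound. Sun and Zhang [6] use steps given by a formula, while Yu, Guan and Wei [7] and Zhou [8] obtain convergence with other linesearches. Importing the direction bound into [1] would shorten the third stage, but would leave the first two in place.

The simplification proposed here is to treat all three stages by one computation. We measure a step $\alpha$ by the ratio $t=\alpha\|p_k\|^2/|g_k^Tp_k|$. At every trial point, accepted or not, the term $\beta_{k+1}p_k$ then has norm at most a constant times $t\|g_{k+1}\|$. For small $t$ this settles the descent test of the linesearch, and for bounded $t$ it is the direction bound. No preliminary lemma, analysis of rejected steps, subsequence or contradiction is needed.

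The statement in [1] requires one correction. It places the eigenvalues of the preconditioners strictly between the constants $\delta_1,\delta_2$ of the linesearch, but its proof needs these inequalities to hold uniformly. If they hold only for each matrix separately, the theorem fails already for $f(x)=x^2/2$. We prove all its conclusions, for the unchanged algorithm, under the uniform reading.

Section 2 describes the method and the hypotheses. Section 3 contains the whole convergence proof. Section 4, on which that proof does not depend, deals with nonuniform margins, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $f_k=f(x_k)$ and $g_k=g(x_k)$. The extreme eigenvalues of a symmetric matrix $M$ are $\lambda_m(M)\le\lambda_M(M)$.

## 2 General remarks on the method

Fix constants $0<\rho_1<\rho_2$, $0<\delta_1<\delta_2$, $\gamma>0$, $\sigma\in(0,1)$ and a starting point $x_1$. Define the *margin* of a symmetric matrix $M$ by

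$$\mu(M)=\min\{\lambda_m(M)-\delta_1,\ \delta_2-\lambda_M(M)\}.$$

**Assumption 2.1** (see [1, 4])

- a) $f\in C^1(\mathbb{R}^n)$, and $\mathcal L_1=\{x: f(x)\le f_1\}$ is compact.
- b) $g$ is Lipschitz continuous with constant $L>0$ on a ball $\mathcal B_r=\{x:\|x\|<r\}$, where $r>\|x\|+\rho_2\|g(x)\|$ for all $x\in\mathcal L_1$.
- c) Every preconditioner $M$ is symmetric and has $\mu(M)>0$.

These are the hypotheses of [1], except that the condition on $r$ is slightly weaker than [1, (3.3)]. We write $f_*$ for the minimum of $f$ on $\mathcal L_1$.

> **Algorithm PR-NCG$_M$** (from [1])
>
> **Step 0:** Let $k=1$ and $p_1=-M_1g_1$.
>
> **Step 1:** Stop if $g_k=0$.
>
> **Step 2:** Let $\tau_k=|g_k^Tp_k|/\|p_k\|^2$ and pick any $\Delta_k\in[\rho_1\tau_k,\rho_2\tau_k]$.
>
> **Step 3:** Take as $\alpha_k$ the first of $\Delta_k,\sigma\Delta_k,\sigma^2\Delta_k,\dots$ for which
> $$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-M_{k+1}g_{k+1}+\frac{(g_{k+1}-g_k)^TM_{k+1}g_{k+1}}{g_k^TM_kg_k}\,p_k$$
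> pass the tests
>
> **(C1)** $\ f_{k+1}\le f_k-\gamma\alpha_k^2\|p_k\|^2$,
>
> **(C2)** $\ \delta_1\|g_{k+1}\|^2\le -g_{k+1}^Tp_{k+1}\le\delta_2\|g_{k+1}\|^2$.
>
> Increase $k$ by one and return to Step 1.

The matrix $M_{k+1}$ may be fixed before the linesearch, or it may vary with the trial point, as when $M_{k+1}=M(x_{k+1})$. We allow both, and the word "preconditioner" includes the matrices used at trial points. The uniform reading of c) is:

$$\text{there is }\mu>0\text{ such that }\mu(M)\ge\mu\text{ for every preconditioner }M.\tag{U}$$

**Remark 2.2** The proof in [1] relies on (U). The number $\theta$ in [1, Proposition 3.3(v)] is at most a constant times $\mu(M_k)$, and the proof of [1, Theorem 3.4] treats it as bounded away from zero.

Under Assumption 2.1, (U) is automatic for a constant preconditioner, which covers the setting of [4]. It is also automatic when $M(x)$ is continuous on $\mathcal B_r$, since all trial points lie in the closed ball of radius $\max_{\mathcal L_1}(\|x\|+\rho_2\|g(x)\|)<r$. Finally, any family satisfying c) satisfies (U) once the interval $[\delta_1,\delta_2]$ is widened at both ends, however slightly.

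## 3 Global convergence

**Theorem 3.1** *Let Assumption 2.1 and (U) hold. Then every linesearch of Algorithm PR-NCG$_M$ terminates. Either the algorithm stops at a stationary point, or it generates an infinite sequence with $\sum_k\|g_k\|^2<\infty$. In the latter case:*

*(i) $\lim_{k\to\infty}\|g_k\|=0$;*

*(ii) all limit points of $\{x_k\}$ are stationary for $f$.*

**Proof:** Put $d_k=-g_k^Tp_k$, $K=L\delta_2^2/\delta_1$ and $C=\delta_2+K\rho_2$. Suppose that iteration $k$ is reached with $g_k\neq0$. By Step 0 if $k=1$, and by (C1) and (C2) otherwise,

$$x_k\in\mathcal L_1,\qquad \delta_1\|g_k\|^2\le d_k\le\delta_2\|g_k\|^2.\tag{3.1}$$

Write a trial step as $\alpha=t\tau_k$, so that $0<t\le\rho_2$ and $\alpha\|p_k\|^2=td_k$. Let $z=x_k+\alpha p_k$, and let $M$ and $p$ be the corresponding trial preconditioner and direction. Since $\|z-x_k\|\le\rho_2\|g_k\|$, the segment $[x_k,z]$ lies in $\mathcal B_r$. Hence

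$$\|g(w)-g_k\|\,\|p_k\|\le Ltd_k\qquad\text{for all }w\in[x_k,z].\tag{3.2}$$

Inserting (3.2) in the Mean Value Theorem and in the formula for $p$ gives

$$f_k-f(z)\ge(1-Lt)\,\alpha d_k,\tag{3.3}$$

$$\|p+Mg(z)\|\le\frac{Ltd_k\,\delta_2\|g(z)\|}{\delta_1\|g_k\|^2}\le Kt\,\|g(z)\|.\tag{3.4}$$

Test (C1) asks for a decrease of $\gamma t\,\alpha d_k$, which (3.3) provides when $1-Lt\ge\gamma t$. By (3.4), the quantity $-g(z)^Tp$ in (C2) is within $Kt\|g(z)\|^2$ of $g(z)^TMg(z)$. Therefore

$$\text{the trial is accepted whenever }\ t\le\min\Big\{\frac1{L+\gamma},\ \frac{\mu(M)}K\Big\}.\tag{3.5}$$

The trial values of $t$ start in $[\rho_1,\rho_2]$ and shrink by the factor $\sigma$. By (U), the linesearch thus stops at a value $t_k=\alpha_k/\tau_k$ with

$$\rho_2\ge t_k\ge\theta:=\min\Big\{\rho_1,\ \frac\sigma{L+\gamma},\ \frac{\sigma\mu}K\Big\}.$$

At the accepted step, (3.4) gives $\|p_{k+1}\|\le C\|g_{k+1}\|$. As also $\|p_1\|\le C\|g_1\|$, at every iteration we have

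$$\frac{d_k}{\|p_k\|}\ge\frac{\delta_1}{C}\|g_k\|.\tag{3.6}$$

Now (C1) yields

$$f_k-f_{k+1}\ge\gamma\Big(\frac{t_kd_k}{\|p_k\|}\Big)^2\ge\gamma\Big(\frac{\theta\delta_1}{C}\Big)^2\|g_k\|^2 .$$

The left-hand sides sum to at most $f_1-f_*$, so $\sum_k\|g_k\|^2<\infty$. This gives (i), and (ii) follows from the continuity of $g$. $\square$

**Remark 3.2** The proof also gives a rate, which the argument in [1] does not. After $N$ iterations,

$$\min_{k\le N}\|g_k\|\le\frac{C}{\theta\delta_1}\sqrt{\frac{f_1-f_*}{\gamma N}}.$$

Moreover, each linesearch reduces its step at most $\log(\rho_2/\theta)/\log(1/\sigma)$ times.

## 4 Issues on the spectral margin

We first show that Assumption 2.1 alone does not imply (i) or (ii), whether the preconditioners form a prescribed sequence or depend on the point. Relations (3.1)–(3.6) were derived without (U), so they remain available in this section.

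**Proposition 4.1** *Let $n=1$, $f(x)=x^2/2$, $x_1=1$, $\delta_1=\gamma=1$, $\delta_2=3$, $\rho_1=1/4$, $\rho_2=\sigma=1/2$ and $\Delta_k=\tau_k/2$. Choose the preconditioners in either of the following ways:*

*(a) $M_k=1+\varepsilon_k$, where $\{\varepsilon_k\}\subset(0,1]$ is any summable sequence;*

*(b) $M_k=M(x_k)$, where $M(1/3)=2$ and $M(x)=1+\min\{1,\tfrac12|x-\tfrac13|\}$ for $x\ne1/3$.*

*Then Assumption 2.1 holds and every linesearch terminates, but $\{x_k\}$ converges to a nonstationary point.*

**Proof:** All preconditioners lie in $(1,2]$. Hence Assumption 2.1 holds with $L=1$ and $r=3$, as does the radius condition [1, (3.3)].

By (3.1), $p_k=-h_kx_k$ with $h_k\in[1,3]$. Thus $\tau_k=1/h_k$, and the trial points are $(1-t)x_k$ with $t=1/2,1/4,\dots$. By induction they are dyadic rationals in $(0,1)$, so none equals $0$ or $1/3$.

Each linesearch terminates by (3.5). Indeed, in case (a) the margin is constant during the search, and in case (b) it tends to $\mu(M(x_k))>0$ as $t\to0$.

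Test (C2) and the formula for $p_{k+1}$ give

$$1\le h_{k+1}=M_{k+1}-t_k\,\frac{h_kM_{k+1}}{M_k}\le M_{k+1}-\frac{t_k}2,$$

so that $t_k\le2(M_{k+1}-1)$.

In case (a) it follows that $\sum_kt_k<\infty$. Since $t_k\le1/2$, the products $x_k=\prod_{j<k}(1-t_j)$ have a positive limit.

In case (b) it follows that $x_k-x_{k+1}\le t_k\le|x_{k+1}-\tfrac13|$, which excludes $x_{k+1}<\tfrac13<x_k$. The iterates therefore decrease to a limit that is at least $1/3$. $\square$

The summability in (a) is essential to the failure. To state this, let $\mu_{k+1}$ be the least margin among the trial preconditioners of iteration $k$. For a prescribed sequence it is simply $\mu(M_{k+1})$.

**Proposition 4.2** *Let Assumption 2.1 hold, and suppose that Algorithm PR-NCG$_M$ generates an infinite sequence with $\sum_k\mu_{k+1}=\infty$. Then (i) and (ii) of Theorem 3.1 hold.*

**Proof:** By (3.5), $t_k\ge\min\{\rho_1,\ \sigma/(L+\gamma),\ \sigma\mu_{k+1}/K\}$, so $\sum_kt_k=\infty$. Test (C1) reads $f_k-f_{k+1}\ge\gamma t_k\alpha_kd_k$. Adding $L/\gamma$ times this inequality to (3.3), and then using (3.6), we get

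$$\Big(1+\frac L\gamma\Big)(f_k-f_{k+1})\ge\alpha_kd_k=\frac{t_kd_k^2}{\|p_k\|^2}\ge\Big(\frac{\delta_1}C\Big)^2t_k\|g_k\|^2 .$$

Hence $\sum_kt_k\|g_k\|^2<\infty$.

By (3.2), $\|g_{k+1}\|\le(1+Lt_k)\|g_k\|$. The nonnegative sequence

$$\|g_k\|^2+(2L+L^2\rho_2)\sum_{j\ge k}t_j\|g_j\|^2$$

is therefore nonincreasing, and so $\|g_k\|$ converges. Its limit is zero because $\sum_kt_k=\infty$ and $\sum_kt_k\|g_k\|^2<\infty$. This proves (i), and (ii) follows as before. $\square$

## 5 Conclusions

Under Assumption 2.1 and a uniform spectral margin, the global convergence of PR-NCG$_M$ follows from the single estimate (3.2), applied once to the function value and once to the new direction. The same computation gives square-summable gradients and a bounded number of trials per iteration. Some hypothesis on the margins is unavoidable: summable margins can stall the method on a one-dimensional quadratic, whereas on any infinite run a divergent sum is enough for the gradients to tend to zero.
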